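# Asymptotic normality of a kernel lag-window white noise statistic: a short proof by decoupling the lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Characiejus and Rice (2020) showed that their kernel lag-window white noise statistic is asymptotically standard normal for independent and identically distributed observations in a separable Hilbert space. We give a short proof under the same assumptions: four moments, a kernel whose support may be unbounded, and any bandwidth $p_n\to\infty$ with $p_n/n\to0$. After the sample is cut into blocks, a Lindeberg replacement makes the contributions of different lags independent, and Lyapunov's theorem applies. No martingale central limit theorem, analysis of conditional variances or dimension reduction is needed.

## 1 Introduction

Many tests for serial correlation in functional time series are based on weighted sums of squared norms of sample autocovariance operators; see Kim et al. (2023) for a survey. To detect correlation at every lag, the number of lags carrying weight must grow with the sample size $n$. The null distribution then no longer follows from the joint normality of finitely many autocovariances.

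For independent and identically distributed scalar data, Hong (1996) obtained a normal limit whenever the bandwidth satisfies $p_n\to\infty$ and $p_n=o(n)$. Shao (2011) and Xiao and Wu (2011) treat dependent scalar series, assuming eight moments and narrower ranges of bandwidths. For functional data, Horváth et al. (2013) handled equal weights and $p_n=O(\log n)$. Characiejus and Rice (2020) extended Hong's theorem to separable Hilbert spaces, and theirs is the only proof known to us at that level of generality. It uses the martingale central limit theorem of Brown (1971), and its longest part is a case analysis showing that the conditional variance stabilizes.

In this paper, we derive their theorem from the central limit theorem for independent real random variables. Sample autocovariances at different lags are uncorrelated, and if they were independent, the statistic would be a sum of independent terms. We show that they may be treated as independent. Up to a negligible error, the centered statistic is an affine function of each of a growing number of independent block vectors. Each block vector can therefore be exchanged for one that has the same covariance but independent coordinates.

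The tools are classical. Blocking goes back to Bernstein (1927), and Berkes et al. (2016) use it for kernel estimators based on functional data. The replacement method is due to Lindeberg (1922), and was developed for multilinear forms by Rotar' (1979) and Mossel et al. (2010). Our blocked statistic is a degenerate $U$-statistic of the kind studied by Hall (1984). The closest precedent for our replacement step is Xu et al. (2014, Corollary 2.6 and Proposition 4.1). They compare such a statistic of independent high-dimensional vectors with its Gaussian analogue, and bound moments by applying Burkholder's inequality twice, as we also do. Our contribution is the reduction of the lag-window statistic to independent lags. None of the results just cited is assumed in the proof.

Section 2 states the theorem and outlines the argument, and Section 3 concludes. The complete proof is in the Appendix, after the references.

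## 2 Statement of method and main result

Let $\mathbb H$ be a real separable Hilbert space, and write $x\otimes y$ for the operator $z\mapsto\langle z,y\rangle x$. The Hilbert–Schmidt operators on $\mathbb H$ form a separable Hilbert space $\mathbb S$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in every Hilbert space, so the norm of an operator is always its Hilbert–Schmidt norm. For $A\in\mathbb S$,

$$\langle x\otimes y,A\rangle=\langle x,Ay\rangle,\qquad \langle x\otimes y,x'\otimes y'\rangle=\langle x,x'\rangle\langle y,y'\rangle .$$

**Assumption 1.** The $\mathbb H$-valued random elements $u_t$, $t\in\mathbb Z$, are independent and identically distributed, with $\mathrm Eu_0=0$ and $0<\mu_4:=\mathrm E\|u_0\|^4<\infty$.

Positivity of $\mu_4$ only excludes $u_0=0$ almost surely, for which the statistic below is undefined. Put $\sigma^2=\mathrm E\|u_0\|^2$, $\mathcal C(0)=\mathrm E[u_0\otimes u_0]$ and $\gamma=\|\mathcal C(0)\|>0$.

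### 2.1 The statistic and its null limit

**Assumption 2.** The kernel $k:\mathbb R\to[-1,1]$ is even, has finitely many discontinuities, and is continuous at zero with $k(0)=1$. For some $\alpha>1/2$, $k(x)=O(x^{-\alpha})$ as $x\to\infty$.

**Assumption 3.** The bandwidth obeys $p_n\to\infty$ and $p_n/n\to0$.

Given $u_1,\dots,u_n$, set $\hat\sigma_n^2=n^{-1}\sum_{t=1}^n\|u_t\|^2$ and

$$\hat{\mathcal C}_n(j)=\frac1n\sum_{t=j+1}^n u_t\otimes u_{t-j},\qquad \hat Q_n^2=2\sum_{j=1}^{n-1}k^2(j/p_n)\|\hat{\mathcal C}_n(j)\|^2 .$$

The quantity $\hat Q_n$ measures how far the lag-window estimate of the spectral density operator is from being constant. With

$$C_n(k)=\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)k^2(j/p_n),\qquad D_n(k)=\sum_{j=1}^{n-2}\Big(1-\frac jn\Big)\Big(1-\frac{j+1}n\Big)k^4(j/p_n),$$

the test statistic is

$$T_n=\frac{2^{-1}n\hat Q_n^2-\hat\sigma_n^4C_n(k)}{\|\hat{\mathcal C}_n(0)\|^2\sqrt{2D_n(k)}} .$$

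The denominator vanishes with probability tending to zero, and $T_n$ may be given any value on that event.

**Theorem 1** (Characiejus and Rice, 2020, Theorem 1). *Under Assumptions 1–3, $T_n\xrightarrow{d}N(0,1)$ as $n\to\infty$.*

*Remark 1.* The proof does not use continuity of $k$ away from zero. It uses the decay condition only to bound $k^2$ on $(0,\infty)$ by a nonincreasing integrable function.

### 2.2 Decoupling the lags

Cut the sample into $m\to\infty$ blocks, each much longer than $p_n$. Let $Y_{bj}$ be the part of $\sqrt n\,k(j/p_n)\hat{\mathcal C}_n(j)$ that is computed inside block $b$. The numerator of $T_n$ turns out to be

$$\sum_j\sum_{b\ne c}\langle Y_{bj},Y_{cj}\rangle+o_P(\sqrt{p_n}).$$

The array $(Y_{bj})$ has independent rows, and the entries within a row are uncorrelated. We replace one row at a time by a row of independent entries with the same marginal laws. Since first and second moments are preserved, each replacement changes the characteristic function of the normalized sum by $O(m^{-3/2})$. After $m$ replacements the terms indexed by $j$ are independent, at a total cost of $O(m^{-1/2})$. This cost tends to zero however slowly $m$ grows, which is why $p_n=o(n)$ suffices.

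## 3 Conclusion

We have obtained the null limit of $T_n$ by comparing it with a sum of independent random variables, one for each lag. Characiejus and Rice (2020, Section 2.2) use such a picture informally to motivate a power transformation, and it also yields the limit theorem itself. The argument is the same for scalar and functional data. It relies on the independence of the observations, and does not address weak white noise.

## Appendix

## A Proof of Theorem 1

Our argument shares two ingredients with that of Characiejus and Rice (2020): the removal of the diagonal in Step 1, and the orthogonality in Lemma 2, which is their Lemma 4. Both are proved below. Their proof goes on to isolate a martingale and four remainders, and then three error terms in the conditional variance, which require matching indices in products of sixteen observations. Here there is one off-diagonal remainder and no conditional variance to control.

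We use Lyapunov's theorem in the following form (Billingsley, 1995, Theorem 27.3). If, for each $n$, $\xi_{n1},\dots,\xi_{nr_n}$ are independent centered real random variables with $\tau_n^2=\sum_j\mathrm E\xi_{nj}^2>0$, and if $\tau_n^{-4}\sum_j\mathrm E\xi_{nj}^4\to0$, then $\tau_n^{-1}\sum_j\xi_{nj}\xrightarrow{d}N(0,1)$.

Write $\|X\|_{L^q}=(\mathrm E\|X\|^q)^{1/q}$. We need two elementary lemmas. The first is a standard inequality of Burkholder type.

**Lemma 1.** *If $d_1,\dots,d_N$ are martingale differences in a real separable Hilbert space with finite fourth moments, then*

$$\Big\|\sum_i d_i\Big\|_{L^4}^2\le4\sum_i\|d_i\|_{L^4}^2 .$$

*Proof.* Square $\|x+y\|^2=\|x\|^2+2\langle x,y\rangle+\|y\|^2$. The Cauchy–Schwarz inequality and $4\|x\|\|y\|^3\le2\|x\|^2\|y\|^2+2\|y\|^4$ give

$$\|x+y\|^4-4\|x\|^2\langle x,y\rangle\le\|x\|^4+8\|x\|^2\|y\|^2+3\|y\|^4\le(\|x\|^2+4\|y\|^2)^2 .$$

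For $x=d_1+\dots+d_{i-1}$ and $y=d_i$, the term $\|x\|^2\langle x,y\rangle$ has mean zero. Minkowski's inequality then yields $\|x+y\|_{L^4}^2\le\|x\|_{L^4}^2+4\|y\|_{L^4}^2$, and the claim follows by induction. ∎

For $1\le j<s<t$, let

$$w_{jst}=\langle u_s\otimes u_{s-j},u_t\otimes u_{t-j}\rangle=\langle u_s,u_t\rangle\langle u_{s-j},u_{t-j}\rangle .$$

**Lemma 2.** *We have $\mathrm Ew_{jst}^2\le\mu_4^2$. Each $w_{jst}$ is orthogonal in $L^2$ to all the others with at most one exception, and the exception has a different lag $j$.*

*Proof.* With $r=s-j$ and $h=t-s$, the time indices in $w_{jst}$ are $r$, $r+j$, $r+h$ and $r+j+h$. Only the middle two can coincide, so $\mathrm Ew_{jst}^2\le\sigma^4\mu_4\le\mu_4^2$.

Consider the product of the terms given by $(r,j,h)$ and $(r',j',h')$. If an index occurs exactly once among the eight, the product is linear in that observation, and conditioning on the others shows that its mean is zero. A nonzero mean thus requires the smallest indices to agree and the largest indices to agree, so $r=r'$ and $j+h=j'+h'$. If now $\min(j,h)<\min(j',h')$, then $j'$ and $h'$ lie strictly between $j$ and $h$, and the index $r+j$ occurs once. The reverse inequality is excluded by symmetry. Hence $(j',h')$ is $(j,h)$ or $(h,j)$. ∎

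*Proof of Theorem 1.* Write $p=p_n$ and $k_j=k(j/p)$. Sums over $j$ run from $1$ to $n-1$, and $n$ is large. The letter $K$ denotes positive constants that depend only on $k$, $\mu_4$ and $\gamma$. Put

$$\ell=\lceil\sqrt{np}\,\rceil,\qquad m=\lfloor n/\ell\rfloor,\qquad \rho_j=\frac{m(m-1)(\ell-j)_+^2}{n^2}\in[0,1]\quad(j\ge1).$$

Then $m\to\infty$, $m\ell/n\to1$ and $p/\ell\to0$, so $\rho_{\lceil px\rceil}\to1$ for every $x>0$.

By Assumption 2, $k^2\le g$ on $(0,\infty)$, where $g(x)=K\min(1,x^{-2\alpha})$ is nonincreasing and integrable. Thus $k_j^4\le k_j^2\le g(x)$ whenever $\lceil px\rceil=j$. We obtain

$$\sum_jk_j^2\le Kp,\qquad \sum_jk_j^4\ge\frac pK,\qquad \sum_jk_j^4(1-\rho_j)\le p\int_0^\infty g(x)(1-\rho_{\lceil px\rceil})\,dx=o(p).\tag{1}$$

The second bound holds because $k\ge1/2$ near zero, and the last equality holds by dominated convergence.

**Step 1: the diagonal.** Expanding the squared norms gives $2^{-1}n\hat Q_n^2=\Delta+W$, where

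$$\Delta=\frac1n\sum_jk_j^2\sum_{t=j+1}^n\|u_t\|^2\|u_{t-j}\|^2,\qquad W=\frac2n\sum_jk_j^2\sum_{j<s<t\le n}w_{jst}.$$

We have $\mathrm E\Delta=\sigma^4C_n(k)$. Each term of the inner sum in $\Delta$ is independent of all but at most two of the others, so that sum has variance at most $3n\mu_4^2$. By Minkowski's inequality and (1), $\|\Delta-\mathrm E\Delta\|_{L^2}\le Kp/\sqrt n$.

The sample means $\hat\sigma_n^2$ and $\hat{\mathcal C}_n(0)$ estimate $\sigma^2$ and $\mathcal C(0)$ with mean squared error at most $\mu_4/n$. In particular, $(\hat\sigma_n^4-\sigma^4)C_n(k)=O_P(p/\sqrt n)$. Since $p/\sqrt n=o(\sqrt p)$,

$$2^{-1}n\hat Q_n^2-\hat\sigma_n^4C_n(k)=W+o_P(\sqrt p),\qquad \|\hat{\mathcal C}_n(0)\|\xrightarrow{P}\gamma.\tag{2}$$

**Step 2: blocks.** For $1\le b\le m$, let $B_b=\{(b-1)\ell+1,\dots,b\ell\}$ and

$$Y_{bj}=\frac{k_j}{\sqrt n}\sum_{t:\ t,\,t-j\in B_b}u_t\otimes u_{t-j}.$$

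This sum has $(\ell-j)_+$ terms. The vectors $Y_b=(Y_{bj})_{j=1}^{n-1}$ are independent centered elements of the Hilbert space $\mathbb S^{n-1}$, in which $\langle x,y\rangle=\sum_j\langle x_j,y_j\rangle$. Define

$$U=2\sum_{b<c}\langle Y_b,Y_c\rangle .$$

Then $U$ is obtained from $W$ by retaining the terms for which $s-j,s$ lie in one block and $t-j,t$ lie in a later block. At lag $j$, exactly $n^2\rho_j/2$ of the $(n-j)(n-j-1)/2$ pairs $(s,t)$ are retained, so at most $n^2(1-\rho_j)/2$ are discarded.

Lemma 2 gives $\mathrm E(\sum c_{jst}w_{jst})^2\le2\mu_4^2\sum c_{jst}^2$ for any finite family of real coefficients. Therefore, by (1),

$$\mathrm E(W-U)^2\le4\mu_4^2\sum_jk_j^4(1-\rho_j)=o(p).\tag{3}$$

The same count shows that $\sum_jk_j^4\rho_j\le D_n(k)\le\sum_jk_j^4$. Using (1) again,

$$\tau_n^2:=2\gamma^4\sum_jk_j^4\rho_j\ge\frac pK,\qquad \frac{\tau_n^2}{2\gamma^4D_n(k)}\to1.\tag{4}$$

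By (2)–(4) and Slutsky's theorem, it remains to prove that $U/\tau_n\xrightarrow{d}N(0,1)$.

**Step 3: making the lags independent.** Let the random elements $Y_{bj}^*$, for all $b$ and $j$, be mutually independent and independent of the sample, with $Y_{bj}^*$ distributed as $Y_{bj}$. Form $Y_b^*$ and $U^*$ from them as above. Lemma 3 below shows that, for $V_b=Y_b$ or $V_b=Y_b^*$ and every fixed $x\in\mathbb S^{n-1}$,

$$\|V_{bj}\|_{L^4}^2\le\frac{4\mu_4k_j^2}{m},\qquad \|\langle V_b,x\rangle\|_{L^4}^2\le\frac{16\mu_4\|x\|^2}{m}.\tag{5}$$

The variables $\langle Y_{bi},x_i\rangle$ and $\langle Y_{bj},x_j\rangle$ are uncorrelated for $i\ne j$. Indeed, the two-element sets $\{s-i,s\}$ and $\{t-j,t\}$ differ, so some observation occurs exactly once in each term of their product. Hence $\langle Y_b,x\rangle$ and $\langle Y_b^*,x\rangle$ are centered and have the same variance. With $\mathbf i=\sqrt{-1}$, the inequality $|e^{\mathbf iy}-1-\mathbf iy+y^2/2|\le|y|^3/6$ and (5) give, for all $\lambda\in\mathbb R$,

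$$\big|\mathrm Ee^{2\mathbf i\lambda\langle Y_b,x\rangle}-\mathrm Ee^{2\mathbf i\lambda\langle Y_b^*,x\rangle}\big|\le K|\lambda|^3m^{-3/2}\|x\|^3.\tag{6}$$

Let $U_b$ be $U$ computed from $Y_1,\dots,Y_b,Y_{b+1}^*,\dots,Y_m^*$, so that $U_m=U$ and $U_0=U^*$. Then

$$U_b=R_b+2\langle Y_b,S_b\rangle,\qquad U_{b-1}=R_b+2\langle Y_b^*,S_b\rangle,\qquad S_b=\sum_{c<b}Y_c+\sum_{c>b}Y_c^*,$$

where $R_b$ collects the terms not involving block $b$. The pair $(R_b,S_b)$ is independent of $(Y_b,Y_b^*)$.

Minkowski's inequality, (5) and (1) give $\|V_c\|_{L^4}^2\le\sum_j\|V_{cj}\|_{L^4}^2\le Kp/m$. Hence $\|S_b\|_{L^4}^2\le Kp$ by Lemma 1. Fix $\theta\in\mathbb R$, condition on $(R_b,S_b)$, and apply (6) with $x=S_b$ and $\lambda=\theta/\tau_n$. Summing over $b$ and using (4), we get

$$\big|\mathrm Ee^{\mathbf i\theta U/\tau_n}-\mathrm Ee^{\mathbf i\theta U^*/\tau_n}\big|\le\frac{K|\theta|^3}{\tau_n^3m^{3/2}}\sum_{b=1}^m\mathrm E\|S_b\|^3\le\frac{K|\theta|^3}{\sqrt m}\to0.\tag{7}$$

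**Step 4: Lyapunov's theorem.** We have $U^*=\sum_j\xi_j$, where the variables

$$\xi_j=2\sum_{c=2}^m\Big\langle\sum_{b<c}Y_{bj}^*,\,Y_{cj}^*\Big\rangle$$

are independent and centered. For fixed $j$, the vectors $(Y_{bj}^*)_b$ and $(Y_{bj})_b$ have the same law. So $\xi_j$ is distributed as $2k_j^2/n$ times the sum of the $n^2\rho_j/2$ retained terms $w_{jst}$. These terms are orthogonal by Lemma 2. Each involves four distinct observations, and so has second moment

$$\big(\mathrm E\langle u_0,u_1\rangle^2\big)^2=\big(\mathrm E\langle u_0\otimes u_0,u_1\otimes u_1\rangle\big)^2=\gamma^4 .$$

Thus $\mathrm E\xi_j^2=2\gamma^4k_j^4\rho_j$ and $\sum_j\mathrm E\xi_j^2=\tau_n^2$.

Apply Lemma 1 to the sum over $c$, use the Cauchy–Schwarz inequality and independence, and apply Lemma 1 to the sum over $b$. Together with (5), this gives

$$\|\xi_j\|_{L^4}^2\le64\sum_{b<c}\|Y_{bj}^*\|_{L^4}^2\|Y_{cj}^*\|_{L^4}^2\le Kk_j^4 .$$

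By (1) and (4), $\tau_n^{-4}\sum_j\mathrm E\xi_j^4\le Kp^{-2}\sum_jk_j^8\le K/p\to0$. Lyapunov's theorem yields $U^*/\tau_n\xrightarrow{d}N(0,1)$. By (7) and Lévy's continuity theorem, $U/\tau_n$ has the same limit. ∎

### A.1 Auxiliary lemma

**Lemma 3.** *The bounds (5) hold.*

*Proof.* For fixed $j$, the elements $u_t\otimes u_{t-j}$ are martingale differences in $t$ with $\|u_t\otimes u_{t-j}\|_{L^4}^2=\mu_4$. Since $\ell/n\le1/m$, Lemma 1 gives the first bound for $Y_{bj}$, and hence for its copy $Y_{bj}^*$. The second bound for $Y_b^*$ follows from the first, by applying Lemma 1 to the independent centered terms $\langle Y_{bj}^*,x_j\rangle$.

For $Y_b$, group the terms by their later time index:

$$\langle Y_b,x\rangle=\frac1{\sqrt n}\sum_{t\in B_b}\langle u_t,v_t\rangle,\qquad v_t=\sum_{j\ge1:\ t-j\in B_b}k_j\,x_j(u_{t-j}).$$

The summands of $v_t$ are independent and centered, with norms at most $\|x_j\|\|u_{t-j}\|$. Lemma 1 gives $\|v_t\|_{L^4}^2\le4\mu_4^{1/2}\|x\|^2$. As $v_t$ depends only on observations before time $t$, the variables $\langle u_t,v_t\rangle$ are martingale differences, and

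$$\|\langle u_t,v_t\rangle\|_{L^4}^2\le\mu_4^{1/2}\|v_t\|_{L^4}^2\le4\mu_4\|x\|^2 .$$

One more application of Lemma 1 gives $\|\langle Y_b,x\rangle\|_{L^4}^2\le16\mu_4\|x\|^2\ell/n\le16\mu_4\|x\|^2/m$. ∎
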